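# On Reverse Inequalities for Relativistic $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The paired and average relativistic $f$-divergences are at least as large as the ordinary GAN divergence built from the same concave function $f$, and they have been claimed to be strictly stronger. We determine how much larger they can be near zero, uniformly over the distributions, the architecture of the critic and a broad class of penalties. For every admissible $f$, the paired divergence and every finite-batch average divergence tend to zero exactly when the ordinary divergence does. If $f$ has nonzero curvature at the origin, the sharp ratio at batch size $k$ is the least $K$ such that $f(t)+kf(t/k)\le Kf(2t/K)$ for all $t$. This constant is $2$ for paired GANs. For average GANs it is $k+1$ with the logistic loss and $4k/(k+1)$ with least squares. The formula extends to $k=\infty$, where the relativistic divergence can be strictly stronger if and only if no such $K$ exists. Without the curvature assumption, the equivalence can be arbitrarily slow.

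## 1 Introduction

In a generative adversarial network (GAN) (Goodfellow et al., 2014), a critic scores real and generated samples. The optimal value of its objective measures the discrepancy between the two distributions. Relativistic GANs (Jolicoeur-Martineau, 2019) apply the loss to differences of scores. The paired version (RpGAN) compares one real score with one fake score. The average version (RaGAN) compares each score with the mean score of the opposite class. RpGANs have a favorable empirical loss landscape (Sun et al., 2020) and, with gradient penalties, are the basis of R3GAN (Huang et al., 2024).

Since Arjovsky et al. (2017) and Liu et al. (2017), GAN objectives have often been compared through the convergence they induce. Jolicoeur-Martineau (2020), cited below as [JM], proved that the relativistic objectives are divergences and that

$$\mathrm D^{Sy}_f\le \mathrm D^{Rp}_f\le \mathrm D^{Ra}_f,$$

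where $\mathrm D^{Sy}_f$ is the ordinary (symmetric) GAN divergence. Theorem 3.2 of [JM] states that each of these is weaker than the next, under a definition that requires the converse implication to fail. Its proof gives only the inequalities. This leaves open how large the gaps are, and what happens when the critic is a regularized network trained on mini-batches.

We obtain five results.

1. We find the sharp ratio, near zero, between the relativistic and ordinary divergences, for every batch size and every loss with nonzero curvature at the origin (Theorem 3.1).
2. For the hinge and least-squares losses, we prove the sharp inequality at all values of the divergence (Proposition 3.2).
3. We show that $\mathrm D^{Rp}_f$ is never strictly stronger than $\mathrm D^{Sy}_f$, and neither is any finite-batch RaGAN divergence (Theorem 3.3).
4. We construct losses for which this equivalence is arbitrarily slow (Theorem 3.4).
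5. Among losses with nonzero curvature, we characterize those for which $\mathrm D^{Ra}_f$ can be strictly stronger (Theorem 3.5).

## 2 Background

### 2.1 Symmetric and relativistic GANs

**Definition 2.1.** A concave $f:\mathbb R\to\mathbb R$ is *admissible* if $f(0)=0$, $f$ is differentiable at $0$, $f'(0)>0$, and $M=\sup f<\infty$. It is *regular* if, in addition, $f(t)=f'(0)t-\frac c2t^2+o(t^2)$ as $t\to0$, for some $c>0$.

Admissibility is the hypothesis of [JM]. The usual examples are

$$f_S(t)=\log\frac{2}{1+e^{-t}},\qquad f_{LS}(t)=2t-t^2,\qquad f_{Hinge}(t)=\min(t,1).$$

The first two are regular.

Let $\mathbb P$ and $\mathbb Q$ be probability distributions on a common measurable space. A *critic* is a real function $C$ that is integrable under both. For independent samples $x,x_1,\dots,x_k\sim\mathbb P$ and $y,y_1,\dots,y_k\sim\mathbb Q$, let

$$J(C)=\mathbb Ef(C(x))+\mathbb Ef(-C(y)),$$

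$$R_k(C)=\mathbb Ef\Big(C(x)-\frac1k\sum_{j=1}^kC(y_j)\Big)+\mathbb Ef\Big(\frac1k\sum_{j=1}^kC(x_j)-C(y)\Big).$$

For $k=\infty$, the sample means are replaced by expectations. Thus $R_1$ is the RpGAN objective and $R_\infty$ is the RaGAN objective. For finite $k$, $R_k$ is the expected RaGAN objective on a mini-batch of size $k$.

### 2.2 Regularized critics

**Definition 2.2.** A *regularizer* is a map $\Omega$ from critics to $[0,\infty]$, possibly depending on $\mathbb P$ and $\mathbb Q$, such that

$$\Omega(aC+b)\le a\,\Omega(C)\qquad\text{for all }a\in[0,1],\ b\in\mathbb R,$$

with the convention $0\cdot\infty=0$.

To restrict the critic to a class that is closed under these maps, take $\Omega=0$ on the class and $\Omega=\infty$ elsewhere. This covers Lipschitz balls and every network architecture with an affine output layer. The penalties $R_1$ and $R_2$ of Mescheder et al. (2018), one-sided gradient penalties, and sums of regularizers are also regularizers. Penalties that pull the gradient norm towards $1$ from both sides are not.

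Suppressing $\Omega$ from the notation, we define

$$\mathrm D^{Sy}_f(\mathbb P,\mathbb Q)=\sup_C\{J(C)-\Omega(C)\},\qquad \mathrm D^{(k)}_f(\mathbb P,\mathbb Q)=\sup_C\{R_k(C)-2\Omega(C)\},$$

and write $\mathrm D^{Rp}_f=\mathrm D^{(1)}_f$ and $\mathrm D^{Ra}_f=\mathrm D^{(\infty)}_f$. The factor $2$ makes $\mathrm D^{Rp}_f/2$ the supremum of the usual penalized objective $\mathbb Ef(C(x)-C(y))-\Omega(C)$. For $\Omega=0$ these are the divergences of [JM]. We keep the word "divergence" even when $\Omega$ prevents the critic from separating all distributions.

The Jensen arguments of [JM] give $J(C)\le R_1(C/2)$ and $R_1\le R_k\le R_\infty$. Hence, for every regularizer,

$$0\le \mathrm D^{Sy}_f\le \mathrm D^{Rp}_f\le \mathrm D^{(k)}_f\le \mathrm D^{Ra}_f\le 2M. \tag{1}$$

All four divergences can coincide. For example, take $\mathbb P=\delta_1$, $\mathbb Q=\delta_0$ and $\Omega(C)=u|C(1)-C(0)|$ with $u\ge0$. Each of them then equals $2\sup_t\{f(t)-u|t|\}$. Our subject is how far apart they can be.

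### 2.3 Related comparisons

Up to sign and constants, $J$ is a classification risk and $R_1$ is a bipartite ranking risk. For the exponential loss the ranking risk factorizes, which ties the two optimal values together (Rudin and Schapire, 2009). For other losses, Kotłowski et al. (2011), Agarwal (2014) and Mao et al. (2025) bound the ranking regret of a scorer by its classification regret. We compare the optimal values themselves.

Naor and Oleszkiewicz (2019) give sharp bounds on $\inf_z\mathbb E[\|X-z\|^p+\|Y-z\|^p]$ in terms of $\mathbb E\|X-Y\|^p$, for independent $X$ and $Y$. Our case $k=1$ is a scalar question of the same kind, for functions that are neither even nor homogeneous.

## 3 Reverse Inequalities

The following function is the best reverse of (1) that holds for all distributions and regularizers.

**Definition 3.1.** For $s>0$ and $k\in\{1,2,\dots,\infty\}$, let

$$\omega_{f,k}(s)=\sup\big\{\mathrm D^{(k)}_f(\mathbb P,\mathbb Q):\ \mathrm D^{Sy}_f(\mathbb P,\mathbb Q)\le s\big\},$$

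where the supremum is over all spaces, all $\mathbb P,\mathbb Q$ and all $\Omega$.

### 3.1 Main theorem

Define

$$K_f(k)=\inf\big\{K>0:\ f(t)+kf(t/k)\le Kf(2t/K)\ \text{ for all }t\in\mathbb R\big\}. \tag{2}$$

For $k=\infty$ we read $kf(t/k)$ as $f'(0)t$, and we set $\inf\varnothing=\infty$.

**Theorem 3.1.** Let $f$ be regular and $k\in\{1,2,\dots,\infty\}$. Then

$$\lim_{s\downarrow0}\frac{\omega_{f,k}(s)}{s}=K_f(k).$$

The lower bound holds already for affine critics on $\mathbb R$, with $\mathbb P$ a point mass and $\mathbb Q$ supported on two points.

Since $Kf(2t/K)$ is continuous and nondecreasing in $K$, the infimum in (2) is attained when it is finite. For regular $f$,

$$2\le\frac{4k}{k+1}\le K_f(k)\le k+1, \tag{3}$$

where $4k/(k+1)$ means $4$ if $k=\infty$. The middle inequality comes from the second-order terms of (2) at $t=0$. The last one is concavity with weights $1/(k+1)$ and $k/(k+1)$.

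In particular $K_f(1)=2$. So for every regular loss,

$$\mathrm D^{Sy}_f\le \mathrm D^{Rp}_f\le(2+o(1))\,\mathrm D^{Sy}_f\qquad\text{as }\mathrm D^{Sy}_f\to0.$$

The error term is uniform in $\mathbb P$, $\mathbb Q$ and $\Omega$, and the constant $2$ cannot be lowered. Because $\omega_{f,k}\le2M$, the theorem also gives a global bound $\mathrm D^{(k)}_f\le A_{f,k}\mathrm D^{Sy}_f$ with a finite constant whenever $K_f(k)<\infty$.

Appendix A outlines the argument. Appendices B to D contain the proofs of all results in this section.

### 3.2 Subtypes of losses

If $f$ is nondecreasing, letting $t\to\infty$ in (2) shows that $K_f(k)=k+1$. For $f_{LS}$, condition (2) reads $4/K\le1+1/k$. The usual losses therefore lie at the two ends of (3).

| Loss | RpGAN | RaGAN, batch size $k$ | RaGAN, $k=\infty$ |
|---|---|---|---|
| $f_S$, $f_{Hinge}$ | $2$ | $k+1$ | $\infty$ |
| $f_{LS}$ | $2$ | $4k/(k+1)$ | $4$ |

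The hinge is not regular, but the next proposition covers it. The proposition also shows that the constant $k+1$ is needed even when the critic is unrestricted.

**Proposition 3.2.**

(a) For $f=f_{LS}$, every $\Omega$ and every $k\le\infty$, we have $\mathrm D^{(k)}_f\le\frac{4k}{k+1}\mathrm D^{Sy}_f$.

(b) For $f=f_{Hinge}$, every $\Omega$ and every $k<\infty$, we have $\mathrm D^{(k)}_f\le(k+1)\mathrm D^{Sy}_f$.

(c) Let $f$ be admissible and nondecreasing, $\Omega=0$ and $0<\pi<1$. For $\mathbb P=(1-\pi)\delta_0+\pi\delta_1$ and $\mathbb Q=(1-\pi)\delta_0+\pi\delta_{-1}$,

$$\mathrm D^{Sy}_f=2M\pi,\qquad \mathrm D^{(k)}_f=2M\big(1-(1-\pi)^{k+1}\big),\qquad \mathrm D^{Ra}_f=2M.$$

In (c), a group of $k+1$ samples amplifies a rare event. This is the mechanism behind packing (Lin et al., 2018).

### 3.3 Weakness of the divergences

We call two divergences *equivalent* if they tend to zero along the same sequences of pairs of distributions. For $0<\delta\le1$, let

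$$\rho(\delta)=\min_{\pm}\ \sup_t\{f(t)-(1\pm\delta)f'(0)t\}.$$

This number is positive because $f$ is differentiable at $0$.

**Theorem 3.3.** Let $f$ be admissible, $k<\infty$ and $0<\delta\le1$. For all $\mathbb P$, $\mathbb Q$ and $\Omega$,

$$\mathrm D^{Sy}_f(\mathbb P,\mathbb Q)<\delta\rho(\delta)\quad\Longrightarrow\quad \mathrm D^{(k)}_f(\mathbb P,\mathbb Q)\le16(k+1)M\delta.$$

Hence $\mathrm D^{Sy}_f$, $\mathrm D^{Rp}_f$ and $\mathrm D^{(k)}_f$ are equivalent.

The strict separation of $\mathrm D^{Sy}_f$ from $\mathrm D^{Rp}_f$ stated in [JM] thus holds for no admissible $f$, and no regularizer restores it. On the other hand, no single rate of equivalence works for all losses.

**Theorem 3.4.** Let $h:(0,\infty)\to(0,\infty)$ be nondecreasing, with $h(s)\to0$ as $s\to0$. There are an admissible $f$ and distributions $\mathbb P_n,\mathbb Q_n$ on two points such that, for $\Omega=0$,

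$$0<\mathrm D^{Sy}_f(\mathbb P_n,\mathbb Q_n)\to0\qquad\text{and}\qquad \mathrm D^{Rp}_f(\mathbb P_n,\mathbb Q_n)\ge n\,h\big(\mathrm D^{Sy}_f(\mathbb P_n,\mathbb Q_n)\big).$$

By Theorem 3.3, a strict separation requires $k=\infty$. The constant (2) decides whether one occurs.

**Theorem 3.5.** Let $f$ be regular. If $K_f(\infty)<\infty$, then $\mathrm D^{Ra}_f$ and $\mathrm D^{Sy}_f$ are equivalent for every regularizer. If $K_f(\infty)=\infty$, there are two-point distributions $\mathbb Q_n$ on $\mathbb R$ such that, for affine critics,

$$\mathrm D^{Sy}_f(\delta_0,\mathbb Q_n)\to0\qquad\text{and}\qquad\liminf_n \mathrm D^{Ra}_f(\delta_0,\mathbb Q_n)>0.$$

The condition $K_f(\infty)<\infty$ is the $\nabla_2$ condition of Orlicz space theory (Rao and Ren, 1991), applied to $f'(0)t-f(t)$ on both half-lines. It holds for $f_{LS}$. So the separation of $\mathrm D^{Rp}_f$ from $\mathrm D^{Ra}_f$ stated in [JM] also fails for that loss.

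## 4 Estimators

### 4.1 RpGANs

[JM] considers two estimators of the RpGAN objective. One uses $k$ pairs and the other uses all $k^2$ pairs. For a fixed critic, both have expectation $R_1(C)$. The population problem behind either estimator is therefore $\mathrm D^{Rp}_f$, and the constant $2$ applies at every batch size.

### 4.2 RaGANs

The population problem behind mini-batch training of a RaGAN critic is $\mathrm D^{(k)}_f$. [JM] asks how large $k$ must be for the mini-batch bias to be negligible. For optimal values, the answer depends on the loss.

**Corollary 4.1.** If $f$ is regular and $K_f(\infty)=\infty$, then for affine critics on $\mathbb R$,

$$\inf_{k<\infty}\ \sup_{\mathbb P,\mathbb Q}\big(\mathrm D^{Ra}_f-\mathrm D^{(k)}_f\big)>0.$$

For $f=f_{LS}$ and every regularizer, $\mathrm D^{Ra}_f-\mathrm D^{(k)}_f\le2/(k+1)$.

The first claim follows from Theorems 3.3 and 3.5. The second is proved in Appendix C.3.

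## 5 Conclusion

We showed that relativism with a finite batch does not change which sequences of distributions converge, for any admissible loss and any regularizer. For regular losses, the largest factor by which it can increase a small divergence is given by the scalar inequality (2). The performance of RpGANs therefore gives no evidence about the merits of a stronger topology.

Our results concern optimal values with independent real and fake samples, and do not address training dynamics. For $f_S$ we proved the constant $k+1$ only in the limit of small divergence. We do not know whether it holds at all values, as it does for the hinge.

# Appendices

## A Sketch of the proofs

The upper bounds take three steps.

First, a small value of $\mathrm D^{Sy}_f$ yields, for each critic, weights on the real and fake scores that certify this smallness. The weights are close to $1$ outside a rare event. This kind of duality is standard for restricted critics; see Liu and Chaudhuri (2018).

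Second, we combine weights on single samples into one weight on $k+1$ samples with prescribed conditional means. The additive combination, familiar from Hoeffding (1948), has the right conditional means, but its cost can be infinite. We use it only when all weights are close to $1$. If exactly one weight is far from $1$, we keep that weight alone. If several are, we use zero. With suitable coefficients, the conditional means stay exactly proportional to the original weights.

Third, each score enters $R_k$ in two roles: on its own, and inside a mean. We split its weight between the two roles at least cost. The convex dual of this splitting problem is (2).

The matching lower bound places a rare score at a point where the inequality in (2) fails.

## B Weights

Replacing $f$ by $f(\cdot/f'(0))$ and rescaling the critics leaves $\omega_{f,k}$, $K_f(k)$, $\rho$ and $M$ unchanged. We therefore assume $f'(0)=1$, except in the direct calculation for $f_{LS}$. Put

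$$g(t)=t-f(t)\ge0,\qquad \psi(u)=\sup_t\{f(t)-ut\}\in[0,\infty].$$

Both functions are convex. Also $\psi(1)=0$, $\psi(0)=M$ and $\rho(\delta)=\min_\pm\psi(1\pm\delta)$. By definition,

$$f(t)\le\psi(u)+ut, \tag{4}$$

with equality if and only if $u$ lies in the superdifferential $\partial f(t)$. Convexity of $\psi$ gives

$$\psi(\tau u)\le\psi(u)+(1-\tau)M\qquad\text{for }0\le\tau\le1, \tag{5}$$

$$\psi(u)\ge\rho(\delta)\,|u-1|/\delta\qquad\text{for }|u-1|\ge\delta. \tag{6}$$

In particular, $\rho(\delta)\le\psi(1-\delta)\le M\delta$.

We use two facts about finite concave functions on Euclidean space (Rockafellar, 1970, Theorems 16.4, 23.8, 23.9 and 27.4).

- **(F1)** At a maximizer $z$ over a convex set $S$, there is a supergradient $\gamma$ with $\gamma\cdot(z'-z)\le0$ for all $z'\in S$. Superdifferentials obey the sum rule and the affine chain rule.
- **(F2)** If $\psi_i(u)=\sup_t\{f_i(t)-ut\}$ for $i=1,2$, then
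$$\sup_t\{f_1(t)+f_2(t)-ut\}=\min_{u_1+u_2=u}\{\psi_1(u_1)+\psi_2(u_2)\}.$$

**Lemma B.1.** If $f$ is regular, then $\psi(1+\xi)=\xi^2/(2c)+o(\xi^2)$ as $\xi\to0$.

*Proof.* We have $\psi(1+\xi)=\sup_t\{-\xi t-g(t)\}$. Taking $t=-\xi/c$ gives the lower bound.

For $0<c'<c$, choose $t_0>0$ such that $g(t)\ge c't^2/2$ on $[-t_0,t_0]$. By convexity, $g(t)\ge c't_0|t|/2$ outside this interval. Hence $\psi(1+\xi)\le\xi^2/(2c')$ whenever $|\xi|\le c't_0/2$. ∎

The objective $R_k(C)$ depends only on the laws of $X=C(x)$ and $Y=C(y)$, so we also write it as $R_k(X,Y)$.

**Definition B.1.** Let $X,Y$ be random variables with finitely many values, and let $0\le L<\infty$. An *$s$-certificate* for $(X,Y,L)$ is a pair of real weights $w=w(X)$ and $v=v(Y)$ such that

$$\mathbb Ew=\mathbb Ev=:\mu,\qquad \mathbb E\psi(w)+\mathbb E\psi(v)+(\Delta-L)_+\le s,$$

where $\Delta=\mathbb E[wX]-\mathbb E[vY]$.

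By Jensen's inequality and $L\ge0$, every certificate satisfies

$$\psi(\mu)\le s/2,\qquad \lambda\Delta-L\le(\Delta-L)_+\quad\text{for }0\le\lambda\le1. \tag{7}$$

**Lemma B.2.** Fix $s>0$ and $k\le\infty$. Suppose that $R_k(X,Y)-2L\le r$ whenever $(X,Y,L)$ has an $s$-certificate. Then $\mathrm D^{Sy}_f<s$ implies $\mathrm D^{(k)}_f\le r$.

*Proof.* Fix a critic with $L=\Omega(C)<\infty$, and let $X=C(x)$ and $Y=C(y)$. For $(a,b)\in[0,1]\times\mathbb R$,

$$\Phi(a,b):=\mathbb Ef(aX+b)+\mathbb Ef(-aY-b)-aL\le J(aC+b)-\Omega(aC+b)<s.$$

**#1 Reduction to finitely many values.** Take a refining sequence of finite partitions that generates the Borel sets of $\mathbb R$. Let $X_n$ be the conditional expectation of $X$ given its cell in the $n$th partition. Define $Y_n$ in the same way, and define $\Phi_n$ from $X_n$, $Y_n$ and $L$.

Each $\Phi_n$ is continuous, and $\Phi_{n+1}\le\Phi_n$ by Jensen's inequality. Martingale convergence and Fatou's lemma, applied to $M-f$, give $\lim_n\Phi_n\le\Phi$. Moreover,

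$$\Phi_n(a,b)\le M+\min(a\mathbb EX+b,\ -a\mathbb EY-b),$$

so the superlevel sets of $\Phi_n$ are compact.

The sets $\{\Phi_n\ge s\}$ are thus nested compact sets with empty intersection, so one of them is empty. For that $n$, the maximum of $\Phi_n$ is attained and is less than $s$. Conditional Jensen's inequality also gives $R_k(X,Y)\le R_k(X_n,Y_n)$.

**#2 The certificate.** Let $(a,b)$ maximize $\Phi_n$. By (F1) there are $w(X_n)\in\partial f(aX_n+b)$ and $v(Y_n)\in\partial f(-aY_n-b)$ such that $\mathbb Ew=\mathbb Ev$ and

$$(\Delta-L)(a'-a)\le0\qquad\text{for all }a'\in[0,1].$$

The last condition says that $a(\Delta-L)=(\Delta-L)_+$. Equality in (4) then gives

$$\Phi_n(a,b)=\mathbb E\psi(w)+\mathbb E\psi(v)+(\Delta-L)_+.$$

So $(X_n,Y_n,L)$ has an $s$-certificate, and $R_k(C)-2\Omega(C)\le r$. ∎

The next lemma builds the joint weight.

**Lemma B.3.** Let $Z_0,\dots,Z_k$ be independent, with finitely many values. Let $u_j=u_j(Z_j)$ have a common mean $\mu$, and let $I_j=I_j(Z_j)\in\{0,1\}$. Put

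$$q_j=\mathbb EI_j,\qquad p=\sum_j(1-q_j),\qquad\lambda=\prod_jq_j,\qquad U=\sum_jq_ju_j-k\mu,$$

and let $A$ be the event that every $I_j$ equals $1$. Then, for $0\le\tau\le1$,

$$\mathbb Ef\Big(\sum_jZ_j\Big)\le \mathbb E[\psi(\tau U);A]+\sum_j\mathbb E[\psi(u_j);I_j=0]+Mp(p+1-\tau)+\tau\lambda\sum_j\mathbb E[u_jZ_j]. \tag{8}$$

*Proof.* Define

$$W=\sum_{j=0}^kq_ju_j\prod_{i\ne j}I_i\;-\;k\mu\prod_{i=0}^kI_i.$$

Condition on $Z_j$. The $j$th summand has conditional mean $\lambda u_j$. Each of the other $k$ summands has conditional mean $\mu I_j\prod_{i\ne j}q_i$, and together they cancel the conditional mean of the last term. Hence $\mathbb E[W\mid Z_j]=\lambda u_j$. By (4),

$$\mathbb Ef\Big(\sum_jZ_j\Big)\le\mathbb E\psi(\tau W)+\tau\lambda\sum_j\mathbb E[u_jZ_j].$$

We bound $\psi(\tau W)$ in three cases.

- On $A$, we have $W=U$.
- If $I_j$ is the only zero indicator, then $W=q_ju_j$. By (5), $\psi(\tau W)\le\psi(u_j)+M\big((1-\tau)+(1-q_j)\big)$.
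- If at least two indicators are zero, then $W=0$ and $\psi(\tau W)=M$. This has probability at most $\sum_{i<j}(1-q_i)(1-q_j)$.

The terms containing $M$ contribute at most $Mp(1-\tau)+Mp^2$ to the expectation. ∎

We apply this lemma to the two terms of $R_k$. With $X_j,Y_j$ independent copies of $X,Y$, these correspond to

$$(Z_0,\dots,Z_k)=(X,-Y_1/k,\dots,-Y_k/k)\quad\text{and}\quad(-Y,X_1/k,\dots,X_k/k). \tag{9}$$

## C Proving the upper bounds

### C.1 Proof of Theorem 3.3

Let $\eta=3(k+1)\delta$. If $\eta>1$, the claim follows from (1). Otherwise, take an $s$-certificate with $s=\delta\rho(\delta)$.

Apply Lemma B.3 to the two tuples in (9), with weights $(w,v,\dots,v)$ and $(v,w,\dots,w)$ respectively. Use $I_j=\mathbf 1\{|u_j-1|\le\delta\}$ and $\tau=1/(1+\eta)$.

By (6) and (7), $1-q_j\le\delta$ and $|\mu-1|\le\delta$. Hence $p\le\eta/3$, and on $A$,

$$|U-1|\le\sum_j|q_ju_j-1|+k|\mu-1|\le2(k+1)\delta+k\delta\le\eta.$$

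So on $A$ we have $\frac{1-\eta}{1+\eta}\le\tau U\le1$, and (5) with $u=1$ gives $\psi(\tau U)\le2M\eta$. Also $Mp(p+1-\tau)\le4M\eta^2/9\le M\eta/2$.

In both applications, $\sum_j\mathbb E[u_jZ_j]=\Delta$. Adding the two bounds and using (7),

$$R_k-2L\le5M\eta+(k+1)\big(\mathbb E\psi(w)+\mathbb E\psi(v)\big)+2(\Delta-L)_+\le5M\eta+(k+1)s.$$

Since $s\le M\delta$, this is at most $16(k+1)M\delta$. Lemma B.2 finishes the proof. ∎

### C.2 The upper bound in Theorem 3.1

We may assume $K=K_f(k)<\infty$. Fix $\varepsilon\in(0,1)$ and put $\kappa=1/(2c)$. By Lemma B.1, choose $\delta\in(0,1/10]$ such that

$$(1-\varepsilon)\kappa\xi^2\le\psi(1+\xi)\le(1+\varepsilon)\kappa\xi^2\qquad\text{for }|\xi|\le10\delta. \tag{10}$$

Take an $s$-certificate with $s$ small. The smallness threshold and all implied constants depend only on $f,k,\varepsilon,\delta$.

**#1 Preliminary estimates.** For $u\in\{w,v\}$, put

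$$I_u=\mathbf 1\{|u-1|\le\delta\},\qquad\xi_u=(u-\mu)I_u,$$

$$B_u=\mathbb E[\psi(u);I_u=0],\qquad V_u=\mathbb E[(u-1)^2;I_u=1].$$

By (10),

$$B_u+(1-\varepsilon)\kappa V_u\le\mathbb E\psi(u). \tag{11}$$

By (6) and (7), $|\mu-1|\le\delta$ for small $s$, and then (10) gives $\mu-1=O(\sqrt s)$. By (6), $\mathbb E[1+|u|;I_u=0]=O(s)$. Since $\mathbb Eu=\mu$, it follows that

$$\mathbb E\xi_u=O(s),\qquad V_u=\mathbb E\xi_u^2+(\mu-1)^2+O(s^{3/2}). \tag{12}$$

In particular, $\mathbb E\xi_u^2=O(s)$.

**#2 Splitting the weights when $k<\infty$.** For $u\in\{w,v\}$, we construct functions $u',u''$ of $u$ such that $u'+u''=2u$ and $\mathbb Eu'=\mathbb Eu''=\mu$.

By (2),

$$\sup_t\{f(t)+kf(t/k)-2ut\}\le K\psi(u).$$

On $\{I_u=0\}$, (F2) therefore lets us choose $u'+u''=2u$ with

$$\psi(u')+k\psi(u'')\le K\psi(u). \tag{13}$$

By (6), $\mathbb E[|u'|;I_u=0]=O(s)$.

On $\{I_u=1\}$, set

$$u'=\mu+\alpha\xi_u+e_u,\qquad u''=\mu+\beta\xi_u-e_u,\qquad\text{where }\alpha=\frac{2k}{k+1},\quad\beta=\frac2{k+1}.$$

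The constant $e_u$ is chosen so that $\mathbb Eu'=\mu$. The preceding estimates give $e_u=O(s)$. Since $\alpha+\beta=2$, we have $u'+u''=2u$ everywhere, and so $\mathbb Eu''=\mu$.

**#3 Combining the weights when $k<\infty$.** Apply Lemma B.3 to the tuples in (9), with weights $(w',v'',\dots,v'')$ and $(v',w'',\dots,w'')$. Use the indicator $I_w$ for each copy of $X$ and $I_v$ for each copy of $Y$.

Let $\lambda_1,\lambda_2$ be the two values of $\lambda$. Take $\tau=\lambda_2$ in the first application and $\tau=\lambda_1$ in the second. In both, $p=O(s)$ and $1-\tau=O(s)$. When the two copies of (8) are added, the last three terms contribute as follows.

- The linear terms sum to $2\lambda_1\lambda_2\Delta$.
- The terms $Mp(p+1-\tau)$ are $O(s^2)$.
- The terms on the events $\{I_j=0\}$ sum to at most $K(B_w+B_v)$, by (13).

It remains to bound the terms on $A$. In the first application, uniformly on $A$,

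$$\tau U-1=(\mu-1)+\alpha\xi_w+\beta\sum_{j=1}^k\xi_{v,j}+O(s),$$

where $\xi_{v,j}$ is the copy of $\xi_v$ computed from $Y_j$. Since $|\xi_u|\le2\delta$ and $\alpha=k\beta<2$, this is at most $10\delta$ in absolute value. Independence, (10) and (12) give

$$\mathbb E[\psi(\tau U);A]\le(1+\varepsilon)\kappa\big((\mu-1)^2+\alpha^2\mathbb E\xi_w^2+k\beta^2\mathbb E\xi_v^2\big)+O(s^{3/2}).$$

The second application gives the same bound with $w$ and $v$ exchanged. By (3), $\alpha^2+k\beta^2=4k/(k+1)\le K$. So by (12) the two bounds sum to at most $(1+\varepsilon)\kappa K(V_w+V_v)+O(s^{3/2})$.

Using (7), (11) and $K\ge2$, we conclude that

$$R_k-2L\le\frac{1+\varepsilon}{1-\varepsilon}\,Ks+O(s^{3/2}). \tag{14}$$

**#4 The case $k=\infty$.** Apply (4) to $X-\mathbb EY$ with weight $2w-\mu$, and to $\mathbb EX-Y$ with weight $2v-\mu$. The linear terms sum to $2\Delta$, so

$$R_\infty\le\mathbb E\psi(2w-\mu)+\mathbb E\psi(2v-\mu)+2\Delta.$$

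Now (2) gives $\psi(2u-1)\le K\psi(u)$ for every real $u$. Applying this twice gives $\psi(4u-3)\le K^2\psi(u)$.

On $\{I_u=0\}$, write

$$2u-\mu=(1-\varepsilon)(2u-1)+\varepsilon z,\qquad z=2u-1+(1-\mu)/\varepsilon.$$

For small $s$ we have $|1-\mu|/\varepsilon\le\delta<|u-1|$, so $z$ lies between $1$ and $4u-3$. By convexity, $\psi(2u-\mu)\le(K+\varepsilon K^2)\psi(u)$.

On $\{I_u=1\}$, we have $2u-\mu-1=2\xi_u+(\mu-1)$, which is at most $5\delta$ in absolute value. By (10) and (12), this event contributes at most $4(1+\varepsilon)\kappa V_u+O(s^{3/2})$.

Since $K\ge4$, inequalities (7) and (11) give

$$R_\infty-2L\le\frac{1+\varepsilon}{1-\varepsilon}\,(K+\varepsilon K^2)\,s+O(s^{3/2}). \tag{15}$$

**#5 Conclusion.** If $\mathrm D^{Sy}_f\le s$, apply Lemma B.2 with (14) or (15) at level $s+s^2$. Letting $s\to0$ and then $\varepsilon\to0$ gives $\limsup_{s\downarrow0}\omega_{f,k}(s)/s\le K$. ∎

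### C.3 Least squares and hinge

*Proof of Proposition 3.2(a).* Let $m=\mathbb EX-\mathbb EY$ and $\sigma^2=\operatorname{Var}X+\operatorname{Var}Y$. We may assume $\sigma^2<\infty$, since otherwise $R_k(C)=-\infty$. Expanding the squares, as in Appendix D of [JM],

$$R_k(C)=4m-2m^2-(1+1/k)\sigma^2. \tag{16}$$

Put $a=(1+1/k)/2\le1$ and $C'=a\big(C-(\mathbb EX+\mathbb EY)/2\big)$. Then

$$\frac2aJ(C')=4m-am^2-2a\sigma^2\ge R_k(C),\qquad\frac2a\Omega(C')\le2\Omega(C).$$

Since $2/a=4k/(k+1)$, the claim follows. ∎

*Proof of the second claim of Corollary 4.1.* With $a=k/(k+1)$, equation (16) gives $R_k(aC)\ge aR_\infty(C)$. Hence $\mathrm D^{(k)}_f\ge a\,\mathrm D^{Ra}_f$, and $\mathrm D^{Ra}_f\le2$ by (1). ∎

*Proof of Proposition 3.2(b).* Here $\psi(u)=1-u$ on $[0,1]$, and $\psi=\infty$ elsewhere. The weights of an $s$-certificate therefore lie in $[0,1]$, and $2(1-\mu)+(\Delta-L)_+\le s$.

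Apply (4) to the two terms of $R_k$, with weights $w(X)\prod_jv(Y_j)$ and $v(Y)\prod_jw(X_j)$. Each term is at most $1-\mu^{k+1}+\mu^k\Delta$. By (7),

$$R_k-2L\le2(k+1)(1-\mu)+2(\Delta-L)_+\le(k+1)s.$$

Now apply Lemma B.2 and let $s$ decrease to $\mathrm D^{Sy}_f$. ∎

## D Examples

### D.1 A two-point family

For $t,u\in\mathbb R$ and $0<\eta<1$, let

$$Z=\begin{cases}t&\text{with probability }\eta,\\[2pt] -\eta ut/(1-\eta)&\text{with probability }1-\eta.\end{cases}$$

Let $\mathbb P=\delta_0$, let $\mathbb Q$ be the law of $-Z$, and allow only affine critics.

Put $v=u$ on the first event and $v=1$ on the second. Then $\mathbb E[vZ]=0$ and $\mu:=\mathbb Ev=1+\eta(u-1)$. For $C(x)=ax+b$, inequality (4) gives

$$J(C)=f(b)+\mathbb Ef(aZ-b)\le\psi(\mu)+\mathbb E\psi(v).$$

Using convexity of $\psi$ for the last step, we get

$$\mathrm D^{Sy}_f\le\psi\big(1+\eta(u-1)\big)+\eta\psi(u)\le2\eta\psi(u). \tag{17}$$

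The critic $C(x)=x$ gives

$$\mathrm D^{(k)}_f\ge\mathbb Ef(Z)+\mathbb Ef(\bar Z_k), \tag{18}$$

where $\bar Z_k$ is the mean of $k$ independent copies of $Z$, and $\bar Z_\infty=\mathbb EZ=\eta t(1-u)$.

### D.2 The lower bound in Theorem 3.1

Let $0<K<K_f(k)$. Choose $t\ne0$ with $f(t)+kf(t/k)>Kf(2t/K)$, and choose $u\in\partial f(2t/K)$. Equality in (4) gives

$$f(t)+kf(t/k)-2ut>K\psi(u). \tag{19}$$

Regularity and convexity imply that $g>0$ away from $0$. Hence $u\ne1$, and $0<\psi(u)<\infty$.

Let $\eta\to0$ in the two-point family. By (17) and Lemma B.1,

$$\mathrm D^{Sy}_f\le\eta\psi(u)+O(\eta^2).$$

For finite $k$, the rare event occurs once among $k$ samples with probability $k\eta+O(\eta^2)$, and more than once with probability $O(\eta^2)$. Therefore

$$\mathbb Ef(Z)=\eta\big(f(t)-ut\big)+o(\eta),\qquad \mathbb Ef(\bar Z_k)=\eta\big(kf(t/k)-ut\big)+o(\eta).$$

The second formula also holds for $k=\infty$, because $f'(0)=1$.

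For small $s$, take $\eta=(s-s^{3/2})/\psi(u)$. Then $\mathrm D^{Sy}_f\le s$, while (18) and (19) give $\mathrm D^{(k)}_f\ge Ks$. Since $K<K_f(k)$ was arbitrary, $\liminf_{s\downarrow0}\omega_{f,k}(s)/s\ge K_f(k)$. ∎

### D.3 Proof of Theorem 3.5

The first claim follows from Theorem 3.1 and (1). Assume now that $K_f(\infty)=\infty$.

**#1 Choice of the rare score.** With $\theta=2/K$, the inequality in (2) for $k=\infty$ reads $g(\theta t)\le\frac12\theta g(t)$.

Suppose that some $\theta>0$ satisfied $g(\theta t)\le\frac23\theta g(t)$ for all $t$. Applying this twice would give $g(\theta^2t)\le\frac49\theta^2g(t)$, so $K_f(\infty)$ would be finite. Hence for every $n$ there is $t_n\ne0$ with

$$n\,g(t_n/n)>\tfrac23\,g(t_n). \tag{20}$$

On each bounded interval, $g(t)/t^2$ lies between two positive constants for $t\neq0$. So (20) forces $|t_n|\to\infty$. By convexity, $g(t_n)\ge\min(g(1),g(-1))\,|t_n|$ for large $n$.

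**#2 The ordinary divergence tends to zero.** Fix $d>0$. Use the two-point family with $t=t_n$, and with $u_n$ and $\eta_n$ defined by

$$(1-u_n)t_n=\tfrac23\,g(t_n),\qquad\eta_n=d/g(t_n).$$

Then $\eta_n\to0$, and

$$\psi(u_n)=\sup_{\theta\in\mathbb R}\big\{\tfrac23\theta g(t_n)-g(\theta t_n)\big\}.$$

For $\theta\ge1/n$ the expression in braces is negative, by (20) and convexity. For $\theta\le1/n$ it is at most $2g(t_n)/(3n)$. By (17), $\mathrm D^{Sy}_f\le4d/(3n)\to0$.

**#3 The relativistic divergence does not.** We have $\mathbb EZ=2d/3$. The second value of $Z$ is

$$z_n=\frac{2d/3-\eta_nt_n}{1-\eta_n}.$$

For large $n$, step #1 gives $|z_n|\le c_fd$, where $c_f$ depends only on $f$. By (18),

$$\mathrm D^{Ra}_f\ge2\,\mathbb EZ-\eta_ng(t_n)-g(z_n)-g(\mathbb EZ)\ge d/3-O(d^2).$$

The implied constant does not depend on $n$. A sufficiently small $d$ proves the claim. ∎

### D.4 Proof of Proposition 3.2(c)

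The common atom contributes at most $0$ to $J$, since $f(t)+f(-t)\le0$. The other two atoms contribute at most $M\pi$ each.

For finite $k$, the integrand in each term of $R_k$ is zero when all $k+1$ samples equal $0$, and is at most $M$ otherwise. Also $R_\infty\le2M$.

The critics $C(x)=ax$ approach all these bounds as $a\to\infty$. ∎

### D.5 Proof of Theorem 3.4

Set $c_1=1$, and choose $c_{n+1}\in(0,c_n/2]$ so small that $n\,h(2c_{n+1})\le2^{-n-1}c_n$. Define

$$\Psi(\xi)=\sum_{n\ge1}c_n\big(|\xi|-2^{-n}\big)_+,\qquad g(t)=\max_{|\xi|\le1}\{\xi t-\Psi(\xi)\},\qquad f(t)=t-g(t).$$

The function $g$ is even and convex, with $g(0)=0$. Its subdifferential at $0$ is the set of minimizers of $\Psi$, which is $\{0\}$. Thus $f'(0)=1$. By biconjugacy, $\sup_t\{\xi t-g(t)\}=\Psi(\xi)$ for $|\xi|\le1$. In particular $\sup f=\Psi(1)<\infty$, so $f$ is admissible.

Let $\epsilon=2^{-n}$, $\mathbb P_n=\big(\frac{1+\epsilon}2,\frac{1-\epsilon}2\big)$ and $\mathbb Q_n=\big(\frac{1-\epsilon}2,\frac{1+\epsilon}2\big)$. Optimizing the two scores separately gives

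$$\mathrm D^{Sy}_f=2\sup_t\{\epsilon t-g(t)\}=2\Psi(\epsilon).$$

This is positive and at most $2\epsilon\sum_{j>n}c_j\le2c_{n+1}$, so it tends to zero.

The paired objective depends only on the difference $t$ of the two scores. Therefore

$$\mathrm D^{Rp}_f=\sup_t\{2\epsilon t-(1+\epsilon^2)g(t)\}=(1+\epsilon^2)\,\Psi\Big(\frac{2\epsilon}{1+\epsilon^2}\Big)\ge\Psi(3\epsilon/2)\ge2^{-n-1}c_n.$$

By the choice of $c_{n+1}$ and the monotonicity of $h$, this is at least $n\,h(\mathrm D^{Sy}_f)$. ∎
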